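# STRONGLY CONVERGENT MODIFICATIONS OF THE PROXIMAL POINT ALGORITHM WITH TWO HALF-SPACES IN DUAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebbi, Altwaijry and Xu obtained a strongly convergent proximal point algorithm in uniformly convex Banach spaces, for parameters tending to infinity. We show that projections onto two half-spaces force strong convergence in every dual space with the Radon–Nikodým property, for every dual norm and every nonsummable sequence of parameters. The maximal monotone operator must have a zero, and its proximal equations must be approximately solvable with values in the predual. The latter condition is automatic in reflexive spaces. The proof uses a new, nonconstructive generalized projection. An explicit variant converges to the generalized projection of Chebbi, Altwaijry and Xu in every reflexive locally uniformly convex space.

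**Key Words and Phrases:** Maximal monotone operator, proximal point algorithm, strong convergence, generalized projection, Radon–Nikodým property, nonsummable parameters.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 46B22, 90C25.

## 1. Introduction

Many problems of convex optimization can be written as

$$0\in Tx, \tag{1.1}$$

with $T$ maximal monotone. In a Hilbert space, the basic method for (1.1) is the proximal point algorithm (PPA)

$$x_{n+1}=(I+r_nT)^{-1}x_n. \tag{1.2}$$

**Theorem 1.1.** (Rockafellar [21].) *If $S:=T^{-1}0\ne\emptyset$ and $\inf_n r_n>0$, then the sequence (1.2) converges weakly to a point of $S$.*

Güler [10] showed that the convergence need not be strong. Solodov and Svaiter [23] obtained strong convergence by projecting $x_0$, after each proximal step, onto the intersection of two half-spaces. One half-space comes from the current step, and the other summarizes the past. Kamimura and Takahashi [12] carried this over to uniformly convex and uniformly smooth spaces. Chebbi, Altwaijry and Xu [4] then removed smoothness, assuming $r_n\to\infty$.

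This leaves two questions:

(1) Do two half-spaces still suffice without uniform convexity, or without reflexivity?

(2) How small may the parameters be?

The purpose of this paper is to answer both. We work in a dual space $X$, with a maximal monotone operator that has a zero and satisfies the solvability condition (R) of Section 2.3. This condition holds for all maximal monotone operators if $X$ is reflexive, and for subdifferentials of proper weak* lower semicontinuous convex functions in general. The positive parameters need only satisfy $\sum r_n=\infty$. Both relative errors and nonsummable vanishing errors are allowed.

Theorem 4.5 gives strong convergence whenever $X$ has the Radon–Nikodým property, with no smoothness or rotundity assumption on the norm. It covers every reflexive space and every separable dual, such as $\ell^1$ and the trace class. The limit minimizes the distance from $x_0$ over $S$ up to a tolerance fixed in advance. The projection used there is defined by transfinite induction.

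Theorem 4.10 concerns an explicit algorithm. In every reflexive locally uniformly convex space it converges to the same point as the algorithm of [4]. With an auxiliary norm, used only for the projections, it also applies to all reflexive spaces and all separable duals.

Both algorithms differ from that of [4]. Some change is necessary, because the latter can stall when the parameters are bounded (Section 3.2).

## 2. Preliminaries

### 2.1. Dual spaces and the Radon–Nikodým property

Throughout, $Y\neq\{0\}$ is a real Banach space, $X=Y^*$ carries the dual norm, and $Y$ is regarded as a subspace of $X^*$. Any reflexive space $X$ is included by taking $Y=X^*$. An unqualified arrow denotes norm convergence.

By an *affine function* we mean $w(z)=\langle z,u\rangle-\beta$ with $(u,\beta)\in Y\times\mathbb R$. Such functions are given the norm of $Y\times\mathbb R$, and $w$ is *normalized* if $\|u\|=1$. A *half-space* is a nonempty set $\{w\le0\}$, so $X$ itself counts as one. For $u\ne0$,

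$$\operatorname{dist}(x,\{w\le0\})=\max\{w(x),0\}/\|u\|.$$

The space $X$ has the Radon–Nikodým property (RNP) if and only if each nonempty weak* compact convex subset is the weak* closed convex hull of its weak* strongly exposed points. Reflexive spaces and separable duals have the RNP. For these facts see [18, Chapters 2 and 5].

**Lemma 2.1.** *Let $X$ have the RNP, let $A\subsetneq B$ be weak\* compact convex sets ($A$ may be empty), and let $\delta>0$. There is a weak\* compact convex set $B'$ with $A\subset B'\subsetneq B$ and $\operatorname{diam}(B\setminus B')\le\delta$.*

*Proof.* Some weak* strongly exposed point $p$ of $B$ lies outside $A$. Remove from $B$ a weak* open slice that contains $p$ and has diameter less than $\min\{\delta,\operatorname{dist}(p,A)\}$. □

### 2.2. Generalized projections

Let $J$ be the possibly multivalued normalized duality map of $X$, and put

$$V(z,\eta)=\tfrac12\|z\|^2-\langle z,\eta\rangle+\tfrac12\|\eta\|^2\ \ge\ \tfrac12(\|z\|-\|\eta\|)^2. \tag{2.1}$$

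Then $V(z,\eta)=0$ exactly when $\eta\in Jz$. The generalized projection of [4] is obtained by minimizing

$$\psi(z,x_0)=\max\{V(z,\xi):\xi\in Jx_0\}.$$

More generally, fix $x_0\in X$ and consider the following conditions on a function $f$.

- **(F1)** $f:X\to[0,\infty)$ is convex and weak* lower semicontinuous, has bounded sublevel sets, and satisfies $f(x_0)=0$.
- **(F2)** $f$ is strictly convex, and $z_n\to z$ whenever $z_n$ converges weak* to $z$ and $f(z_n)\to f(z)$.
- **(F3)** $z_n\to z$ whenever $\frac12f(z_n)+\frac12f(z)-f\big(\frac{z_n+z}2\big)\to0$.

We always assume (F1), which implies that $f$ is norm continuous. For instance, $f=\|\cdot-x_0\|$ is allowed. By lower semicontinuity, (F3) implies (F2). A norm is *locally uniformly convex* if its square satisfies (F3).

**Example 2.2.** (a) If $X$ is reflexive, then $f=\psi(\cdot,x_0)$ satisfies (F1). It is the sum of $\frac12\|\cdot\|^2$ and a continuous convex function. Hence it satisfies (F3) if $X$ is locally uniformly convex. It satisfies (F2) if $X$ is strictly convex and has the Kadec–Klee property, since both summands are weakly lower semicontinuous.

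(b) Every reflexive space and every separable dual has an equivalent locally uniformly convex dual norm $|\cdot|$; see [6, Chapters II and VII]. Then $f=|\cdot-x_0|^2$ satisfies (F1) and (F3). In $\ell^1=c_0^*$ one can take $|z|^2=\|z\|_1^2+\|z\|_2^2$.

Under (F2), $f$ has a unique minimizer over each nonempty weak* closed convex set $C$. We denote it by $Q_Cx_0$. Part (i) below is a weak* version of [4, Lemma 4.6].

**Lemma 2.3.** *Assume* (F1) *and* (F2).

(i) *If all weak\* cluster points of $\{z_n\}$ lie in $C$ and $\limsup f(z_n)\le f(Q_Cx_0)$, then $z_n\to Q_Cx_0$.*

(ii) *The map $w\mapsto Q_{\{w\le0\}}x_0$ is norm continuous on the set of nonconstant affine functions.*

*Proof.* (i) The sequence is bounded, and each weak* cluster point minimizes $f$ over $C$. Thus $z_n$ converges weak* to $Q_Cx_0$. Lower semicontinuity gives $f(z_n)\to f(Q_Cx_0)$, and (F2) applies.

(ii) Let $w_n\to w$, with corresponding projections $p_n$ and $p$. If $w(z)<0$, then $w_n(z)<0$ for large $n$, so $\limsup f(p_n)\le f(z)$. Letting such points $z$ tend to $p$ gives $\limsup f(p_n)\le f(p)$. In particular $\{p_n\}$ is bounded, so $\limsup w(p_n)\le0$. Now use (i). □

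### 2.3. Maximal monotone operators

Let $T$ be maximal monotone, with graph $G(T)\subset X\times X^*$. Put $G_Y=G(T)\cap(X\times Y)$ and $S=T^{-1}0$. We require that the proximal equation $\eta\in J(y-x)+rTy$ be approximately solvable in $G_Y$:

$$\inf_{(y,v)\in G_Y}V(y-x,\eta-rv)=0\qquad(x\in X,\ \eta\in Y,\ r>0). \tag{R}$$

In the terminology of Simons [22], this says that each set $\{(rv,y):(y,v)\in G_Y\}$ is quasidense in $Y\times Y^*$. Maximal monotone operators on reflexive spaces, subdifferentials of proper lower semicontinuous convex functions, and surjective maximal monotone operators are quasidense [22, Theorems 7.4(b) and 7.5, Corollary 7.9]. Hence (R) holds in each of the following cases:

- $X$ is reflexive;
- $T=\partial g$ with $g$ proper, convex and weak* lower semicontinuous;
- $T$ is a continuous monotone map from $X$ into $Y$.

**Lemma 2.4.** *Under* (R),

$$S=\{x\in X:\langle x-y,v\rangle\le0\ \text{ for all }(y,v)\in G_Y\}.$$

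*In particular, $S$ is weak\* closed and convex.*

*Proof.* Monotonicity gives the inclusion of $S$ in the right side. If $x$ belongs to the right side, then $V(y-x,-v)\ge\frac12\|y-x\|^2+\frac12\|v\|^2$ on $G_Y$. By (R), $(x,0)$ is a norm limit of points of the closed set $G(T)$. □

## 3. Earlier strongly convergent modifications

### 3.1. Modifications with two half-spaces

These methods go back to Haugazeau [11] and have the form

$$H_n=\{z:\langle z-y_n,v_n\rangle\le0\},\qquad x_{n+1}=Q_{W_n\cap H_n}x_0. \tag{3.1}$$

Here $(y_n,v_n)\in G(T)$ comes from a proximal step at $x_n$, and

$$W_n=\{z:\langle z-x_n,\nabla f(x_n)\rangle\ge0\}.$$

For parameters bounded away from zero, strong convergence was proved in Hilbert spaces [23] and in uniformly convex, uniformly smooth spaces [12]. Ohsawa and Takahashi [17] treated smooth uniformly convex spaces, using the step $0\in J(y_n-x_n)+r_nTy_n$. Related methods in reflexive spaces [3, 5, 9, 20] use an auxiliary function with a uniform convexity property on bounded sets.

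### 3.2. The modification of Chebbi, Altwaijry and Xu

In [4], the scheme (3.1) is used with $f=\psi(\cdot,x_0)$ and

$$r_nv_n\in\xi_n-Jy_n,\qquad W_n=\Big\{z:\max_{\xi\in\partial f(x_n)}\langle z-x_n,\xi\rangle\ge0\Big\},$$

where $\xi_n$ minimizes $\langle y_n,\cdot\rangle$ over $Jx_n$.

**Theorem 3.1.** [4, Theorem 4.11] *If $X$ is uniformly convex, $S\ne\emptyset$ and $r_n\to\infty$, then $x_n\to Q_Sx_0$.*

Bounded parameters are not admissible for this algorithm in a nonsmooth space. Indeed, let $\xi\ne\xi'$ belong to $Jx_0$, and put

$$v=\frac{\xi-\xi'}{\sup_nr_n},\qquad T=\partial\max\{0,1+\langle\cdot-x_0,v\rangle\}.$$

Then $S\neq\emptyset$, $Tx_0=\{v\}$ and $\xi-r_nv\in Jx_0$. The choices $\xi_n=\xi$, $y_n=x_0$, $v_n=v$ give $x_n=x_0\notin S$ for every $n$.

### 3.3. Anchoring and shrinking projections

The anchored algorithm of Kohsaka and Takahashi [14] converges for $\inf r_n>0$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm [1, Theorem 5.2].

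Shrinking projection methods need less. They work in reflexive, strictly convex Kadec–Klee spaces with a Fréchet differentiable norm [13]. In Hilbert spaces they also dispense with demiclosedness [2]. However, they retain all previous half-spaces, so the number of constraints grows without bound.

## 4. New strongly convergent modifications of PPA

### 4.1. Generalized projections in spaces with the Radon–Nikodým property

Let $X$ have the RNP, let $f$ satisfy (F1), and fix $\gamma>0$.

We use nested transfinite slicings, a device from the point-slice games of Deville and Matheron [8] and Procházka [19]; see also [7]. In those games a player chooses half-spaces freely in order to force convergence. Here the half-spaces must contain an unknown solution set, and we achieve this by turning the slicings into a projection.

We construct pairs $(A,B)$ of weak* compact convex sets with $A\subsetneq B$, arranged in levels. Put $K_0=\emptyset$ and $K_m=\{f\le m\gamma\}$ for $m\ge1$. The pairs of level $0$ are $(K_{m-1},K_m)$, $m\ge1$.

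Let $(A,B)$ be a pair of level $j-1$. Applying Lemma 2.1 repeatedly, and taking intersections at limit ordinals, we obtain a strictly decreasing family of weak* compact convex sets

$$B=B^0\supset B^1\supset\dots\supset B^\kappa=A,\qquad \operatorname{diam}(B^\alpha\setminus B^{\alpha+1})\le1/j. \tag{4.1}$$

The process reaches $A$ for cardinality reasons. The pairs $(B^{\alpha+1},B^\alpha)$, $\alpha<\kappa$, have level $j$ and are called the *children* of $(A,B)$. These choices are made once and do not depend on any operator.

A nonempty weak* closed set $C$ *selects* $(A,B)$ if

$$C\cap A=\emptyset\quad\text{and}\quad C\cap B\ne\emptyset.$$

It selects exactly one pair of level $0$. If it selects $(A,B)$, then it selects exactly one child, because compactness shows that the least $\beta$ with $C\cap B^\beta=\emptyset$ is a successor ordinal.

Thus $C$ determines pairs $(A_j(C),B_j(C))$, $j\ge0$, each a child of the preceding one. The sets $A_j(C)$ increase with $j$. The nonempty weak* compact sets $C\cap B_j(C)$ decrease, and have diameter at most $1/j$ for $j\ge1$.

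**Definition 4.1.** The *generalized projection* $\Pi(C)$ is the unique point of $\bigcap_j\big(C\cap B_j(C)\big)$.

The pair of level $0$ selected by $C$ shows that

$$f(\Pi(C))\le\inf_Cf+\gamma. \tag{4.2}$$

Given half-spaces $H_n$, start from $x_0$ and $W_0=X$, and set

$$\begin{cases}C_n=W_n\cap H_n,\\ x_{n+1}=\Pi(C_n),\\ W_{n+1}=\text{any half-space containing }C_n\text{ and disjoint from }A_n(C_n).\end{cases} \tag{4.3}$$

**Proposition 4.2.** *Let $H_0,H_1,\dots$ be arbitrary half-spaces containing a nonempty weak\* closed set $Z$. Then (4.3) is well defined, $\{x_n\}$ converges in norm to a point $\bar x$, and $\operatorname{dist}(x_n,H_n)\to0$. If $\bar x\in Z$, then $\bar x=\Pi(Z)$.*

*Proof.* If $Z\subset W_n$, then $C_n$ contains $Z$, so $\Pi(C_n)$ is defined. The weak* closed convex set $C_n$ is disjoint from the weak* compact convex set $A_n(C_n)$. Strict separation in the weak* topology provides $W_{n+1}$; if $A_n(C_n)$ is empty, we may take $X$. Thus $Z\subset W_{n+1}$, and the recursion is well defined. Since $C_{n+1}\subset W_{n+1}$,

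$$C_{n+1}\cap A_j(C_n)=\emptyset\qquad(0\le j\le n). \tag{4.4}$$

We claim that for each $j$ the pair $(A_j(C_n),B_j(C_n))$ is eventually independent of $n$.

For $j=0$, write this pair as $(K_{m_n-1},K_{m_n})$. By (4.4), $m_{n+1}\ge m_n$. The integers $m_n$ are bounded because every $C_n$ contains $Z$. Hence they are eventually constant.

Suppose that the pair of level $j-1$ equals $(A,B)$ for all $n\ge N$, where $N\ge j$. In the notation of (4.1), the pair of level $j$ is then $(B^{\alpha_n+1},B^{\alpha_n})$ for some ordinal $\alpha_n$. The set $C_{n+1}$ meets $B^{\alpha_{n+1}}$, while by (4.4) it misses $B^{\alpha_n+1}$. Therefore $\alpha_{n+1}\le\alpha_n$ for $n\ge N$. A nonincreasing sequence of ordinals is eventually constant, and the claim follows.

Denote the eventual pair of level $j$ by $(\bar A_j,\bar B_j)$. For each $j\ge1$, all but finitely many $x_n$ lie in $\bar B_j\setminus\bar A_j$, which has diameter at most $1/j$. So $\{x_n\}$ is Cauchy, and its limit $\bar x$ lies in every $\bar B_j$. Moreover,

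$$\operatorname{dist}(x_n,H_n)\le\|x_n-x_{n+1}\|\to0.$$

Finally, $Z$ misses each $\bar A_j$, since $Z\subset C_n$ for all $n$. If $\bar x\in Z$, then $Z$ selects every pair $(\bar A_j,\bar B_j)$, and hence $\Pi(Z)=\bar x$. □

### 4.2. Half-spaces generated by proximal steps

Unless stated otherwise, from now on $T$ is maximal monotone, (R) holds, $S\ne\emptyset$, and the positive parameters satisfy $\sum_kr_k=\infty$.

Divide $\{r_k\}$ into consecutive finite blocks, each with sum at least a fixed $\rho>0$. If $\inf r_k>0$, the blocks may be singletons. Fix $\sigma\in[0,1)$ and positive numbers $\varepsilon_n\to0$.

Let $x_n$ be given, and let $s_1,\dots,s_N$ be the parameters of block $n$. Starting with $\eta_0=0$, choose successively

$$(y_i,v_i)\in G_Y,\qquad \eta_i=\eta_{i-1}-s_iv_i\qquad(1\le i\le N), \tag{4.5}$$

so that, with $M_n=\max_i\|\eta_i\|$,

$$e_n:=\Big(2\sum_{i=1}^NV(y_i-x_n,\eta_i)\Big)^{1/2}\le\sigma M_n+\varepsilon_n. \tag{4.6}$$

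Condition (R) makes this possible. Pick $m\in\{1,\dots,N\}$ with $\|\eta_m\|=M_n$, and define

$$H_n=\Big\{z\in X:\sum_{i=1}^ms_i\langle z-y_i,v_i\rangle\le0\Big\}. \tag{4.7}$$

By monotonicity, $S\subset H_n$. To form $H_n$ one needs to store only the running sums and the best partial sum so far.

For $N=1$, (4.7) is the half-space in (3.1), with the proximal step centered at $x_n$ as in [17]. In a Hilbert space with $e_n=0$, the points $y_i$ are the iterates of (1.2) started at $x_n$. The relative error term follows the idea of [23], and the weighted summation is familiar from ergodic convergence theorems [15].

Put

$$d_n=\operatorname{dist}(x_n,H_n),\qquad \mu_n=\frac{2d_n+\varepsilon_n}{1-\sigma}.$$

**Lemma 4.3.** *For $1\le i\le N$,*

$$\|\eta_i\|\le\mu_n,\qquad\|y_i-x_n\|\le2\mu_n. \tag{4.8}$$

*Moreover, for every $(z,\zeta)\in G(T)$,*

$$\langle x_n-z,\zeta\rangle\le2\mu_n\|\zeta\|+\frac1\rho\Big(\mu_n\|z-x_n\|+\frac{\mu_n^2}2\Big). \tag{4.9}$$

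*Proof.* Set $\ell_j(z)=\sum_{i\le j}s_i\langle z-y_i,v_i\rangle$, so that

$$\ell_j(z)=\ell_j(x_n)-\langle z-x_n,\eta_j\rangle.$$

Since $V(y_i-x_n,\eta_{i-1})\ge0$,

$$\begin{aligned}s_i\langle x_n-y_i,v_i\rangle&=\langle y_i-x_n,\eta_i-\eta_{i-1}\rangle\\&\ge\tfrac12\|\eta_i\|^2-\tfrac12\|\eta_{i-1}\|^2-V(y_i-x_n,\eta_i).\end{aligned}$$

Summation yields

$$2\ell_j(x_n)\ge\|\eta_j\|^2-e_n^2. \tag{4.10}$$

Taking $j=m$ gives $2M_nd_n\ge M_n^2-e_n^2$, whence $M_n\le2d_n+e_n$. By (4.6), $M_n\le\mu_n$ and $e_n\le\sigma\mu_n+\varepsilon_n\le\mu_n$. Also $\|y_i-x_n\|\le\|\eta_i\|+e_n$ by (2.1). This proves (4.8).

Monotonicity and (4.10) give

$$\sum_{i=1}^Ns_i\langle y_i-z,\zeta\rangle\le-\ell_N(z)\le\tfrac12\mu_n^2+\mu_n\|z-x_n\|.$$

Divide by $\sum_is_i\ge\rho$ and use (4.8) to obtain (4.9). □

**Lemma 4.4.** *If $\{x_{k(n)}\}$ is bounded and $\mu_{k(n)}\to0$, then every weak\* cluster point of $\{x_{k(n)}\}$ lies in $S$.*

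*Proof.* By (4.9), a cluster point $\hat x$ satisfies $\langle\hat x-z,\zeta\rangle\le0$ for all $(z,\zeta)\in G_Y$. Apply Lemma 2.4. □

### 4.3. The algorithm and its convergence

The algorithm alternates the two constructions. Given $x_n$, it forms $H_n$ by (4.5)–(4.7), and then $x_{n+1}$ and $W_{n+1}$ by (4.3).

**Theorem 4.5.** *Let $X$ be a dual Banach space with the RNP. Let $T$ be a maximal monotone operator with $S\ne\emptyset$ that satisfies* (R), *as is automatic for reflexive $X$. Let $f$ satisfy* (F1), *let $\gamma>0$, and assume that $r_k>0$ and $\sum_kr_k=\infty$. Then the algorithm (4.3), (4.5)–(4.7) is well defined, and every sequence $\{x_n\}$ it generates converges in norm to $\Pi(S)$. This zero of $T$ satisfies*

$$f(\Pi(S))\le\min_Sf+\gamma.$$

*Proof.* The set $S$ is weak* closed and lies in every $H_n$. By Proposition 4.2, the algorithm is well defined, $x_n\to\bar x$ and $d_n\to0$. Hence $\mu_n\to0$, and $\bar x\in S$ by Lemma 4.4. The last assertion of Proposition 4.2 gives $\bar x=\Pi(S)$, and (4.2) gives the inequality. □

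Proposition 4.2 yields norm convergence before any closedness property of $T$ is used. We can therefore dispense with demiclosedness, as in [2], while keeping only two half-spaces.

**Corollary 4.6.** *Let $X$ have the RNP. Let $T$ be an operator, not necessarily monotone, whose graph is a norm closed subset of $X\times Y$. Suppose that some $z\in X$ satisfies $\langle y-z,v\rangle\ge0$ for all $(y,v)\in G(T)$. If $\inf r_k>0$, the blocks are singletons, and the steps (4.5)–(4.6) can be carried out, then $\{x_n\}$ converges in norm to a zero of $T$.*

*Proof.* Proposition 4.2 with $Z=\{z\}$ gives $x_n\to\bar x$ and $\mu_n\to0$. The proof of (4.8) did not use monotonicity. Thus the pair $(y,v)\in G(T)$ chosen at stage $n$ satisfies $\|y-x_n\|\le2\mu_n$ and $\|v\|\le\mu_n/\inf_kr_k$. These pairs converge to $(\bar x,0)$. □

### 4.4. An explicit variant

Assume now (F1) and (F2), and put $q=Q_Sx_0$. We replace $\Pi$ by $Q$, and compensate for the lack of uniform convexity by moving only part of the way towards $H_n$. The idea is analogous to Wolfe's line search conditions [24].

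Fix $0<a\le b<1$ and let $W_0=X$. Given $W_n$ and $x_n$, form $H_n$ by (4.5)–(4.7) and proceed as follows.

(i) If $d_n=0$, let $W_{n+1}=W_n$.

(ii) If $d_n>0$ and $W_n=X$, let $W_{n+1}=H_n$.

(iii) Otherwise write $W_n=\{w_n\le0\}$ and $H_n=\{h_n\le0\}$ with $w_n,h_n$ normalized. Choose $\lambda_n>0$ so that $W_{n+1}:=\{w_n+\lambda_nh_n\le0\}$ satisfies

$$a\,d_n\le h_n(Q_{W_{n+1}}x_0)\le b\,d_n. \tag{4.11}$$

In all cases put

$$x_{n+1}=Q_{W_{n+1}}x_0. \tag{4.12}$$

**Lemma 4.7.** *The algorithm is well defined, $S\subset W_n$, and $f(x_n)\le f(x_{n+1})\le f(q)$. In case* (iii), *$f(x_n)>0$, $w_n(x_n)=0$, and*

$$f(x_{n+1})\ge\Big(1+\frac{a\lambda_nd_n}{\|x_0-q\|}\Big)f(x_n). \tag{4.13}$$

*Proof.* We argue by induction, adding the assertion that $x_0\notin W_n$ whenever $W_n\ne X$. Case (i) is immediate. So is case (ii), in which $x_n=x_0\notin H_n$.

In case (iii), put $c=w_n(x_0)$. Then $0<c\le\|x_0-q\|$, because $w_n(q)\le0$. Also $f(x_n)>0$, since $x_0$ is the only minimizer of $f$. For $z\in W_n$ and $t=c/(c-w_n(z))\in(0,1]$, the point $(1-t)x_0+tz$ lies in $W_n$. Hence $f(x_n)\le tf(z)$, that is,

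$$f(z)\ge\big(1-w_n(z)/c\big)f(x_n)\qquad(z\in W_n). \tag{4.14}$$

Taking $z=x_n$ gives $w_n(x_n)=0$.

For $\theta\in[0,1]$ let $w^\theta=(1-\theta)w_n+\theta h_n$. None of these functions is constant, since for $\theta>0$ we have $w^\theta(x_n)=\theta d_n>0\ge w^\theta(q)$. By Lemma 2.3(ii), the function

$$\chi(\theta)=h_n\big(Q_{\{w^\theta\le0\}}x_0\big)$$

is continuous. Since $\chi(0)=d_n$ and $\chi(1)\le0$, some $\theta\in(0,1)$ satisfies $\chi(\theta)\in[ad_n,bd_n]$. Thus $\lambda_n=\theta/(1-\theta)$ is admissible.

For any admissible $\lambda_n$ we have $S\subset W_n\cap H_n\subset W_{n+1}$, so $f(x_{n+1})\le f(q)$. Moreover,

$$w_n(x_{n+1})\le-\lambda_nh_n(x_{n+1})\le-a\lambda_nd_n,$$

and (4.14) gives (4.13). In particular $x_{n+1}\ne x_0$, so $x_0\notin W_{n+1}$. □

If $a<b$, continuity of $\chi$ shows that bisection finds an admissible $\lambda_n$ in finitely many trials. Each trial requires a projection onto a single half-space.

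**Lemma 4.8.** *We have $\liminf_nd_n=0$.*

*Proof.* Suppose that $d_n\ge\delta>0$ for all large $n$. Then case (iii) eventually occurs at every step. Since $f(x_n)\le f(q)$, (4.13) implies that the $\lambda_n$ are summable.

The sequence $\{x_n\}$ is bounded, $w_n(x_n)=0$, and $h_n(x_n)=d_n\le\|x_n-q\|$. Hence the normalized functions $w_n$ and $h_n$ are bounded in $Y\times\mathbb R$. Let $\nu_n$ be the norm of the linear part of $w_n+\lambda_nh_n$. Then $|\nu_n-1|\le\lambda_n$ and $\nu_nw_{n+1}=w_n+\lambda_nh_n$, so

$$w_{n+1}-w_n=(1-\nu_n)w_{n+1}+\lambda_nh_n=O(\lambda_n).$$

Thus $w_n$ converges to a normalized affine function. By Lemma 2.3(ii), $\{x_n\}$ converges in norm. This contradicts

$$\|x_n-x_{n+1}\|\ge h_n(x_n)-h_n(x_{n+1})\ge(1-b)\delta.\qquad\square$$

**Lemma 4.9.** *Let $k(n)$ minimize $\mu_k$ over $0\le k\le n$. Then $x_{k(n)}\to q$ and $f(x_n)\to f(q)$.*

*Proof.* Lemma 4.8 and $\varepsilon_n\to0$ give $\mu_{k(n)}\to0$. By Lemma 4.7,

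$$f(x_{k(n)})\le f(x_n)\le f(q).$$

Lemmas 4.4 and 2.3(i) yield $x_{k(n)}\to q$. The same inequalities and the continuity of $f$ give the second assertion. □

**Theorem 4.10.** *Let $X$ be a dual Banach space, and let $T$ be a maximal monotone operator satisfying* (R) *with $S\ne\emptyset$. Assume that $r_k>0$ and $\sum_kr_k=\infty$, and that $f$ satisfies* (F1) *and* (F2). *Let $\{x_n\}$ be generated by* (i)–(iii) *and (4.12). Then the iterates $x_{k(n)}$ of Lemma 4.9 converge in norm to $Q_Sx_0$. If $f$ satisfies* (F3), *then the whole sequence $\{x_n\}$ converges in norm to $Q_Sx_0$.*

*In particular, let $X$ be reflexive and locally uniformly convex, and let $f=\psi(\cdot,x_0)$. Then, for every maximal monotone $T$ with a zero and all nonsummable positive parameters, $\{x_n\}$ converges in norm to the minimizer of $\psi(\cdot,x_0)$ over $S$.*

*Proof.* The first assertion is Lemma 4.9. Both $x_n$ and $q$ lie in $W_n$, so $f\big(\frac{x_n+q}2\big)\ge f(x_n)$. Therefore

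$$0\le\tfrac12f(x_n)+\tfrac12f(q)-f\Big(\frac{x_n+q}2\Big)\le\tfrac12\big(f(q)-f(x_n)\big)\to0,$$

and (F3) gives $x_n\to q$. The last assertion follows from Example 2.2(a). □

### 4.5. The condition on the parameters

Summable parameters cannot be allowed for methods that stay in the span of their previous proximal points. In a Hilbert space with $x_0=0$, these include the exact versions of (1.2), (3.1) and the algorithm of Section 4.4, with $f=\|\cdot\|^2$. The proof uses a chain of subspaces, as is customary for lower complexity bounds [16].

**Proposition 4.11.** *Let $r_k>0$ and $\sum_{k\ge1}r_k<\infty$. There is a maximal monotone operator $T$ on a separable Hilbert space, with a unique zero $c$, having the following property. If*

$$y_k=(I+r_kT)^{-1}p_k,\qquad p_k\in\operatorname{span}\{y_1,\dots,y_{k-1}\}\qquad(k\ge1),$$

*then $c$ has distance at least $1$ from $\operatorname{span}\{y_k:k\ge1\}$.*

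*Proof.* Work in $\ell^2$ over the ordered index set $\{1,2,\dots\}\cup\{\infty\}$. Put $c_k=\sqrt{r_k}$ and $c_\infty=1$. Let $L$ be the skew-symmetric Hilbert–Schmidt matrix with $L_{jk}=c_jc_k$ for $j>k$. Define $T$ by

$$v\in Ty\iff y=c+Lv.$$

As the inverse of a continuous monotone affine map, $T$ is maximal monotone. Its only zero is $c$.

Let $E_k$ be the span of the first $k$ coordinate vectors, with $E_0=\{0\}$. If $v\in E_k$ and $\langle c,v\rangle=-1$, then $c+Lv\in E_k$, and its $k$th coordinate is $-r_k$ times that of $v$. Thus $v\mapsto c+Lv+r_kv$ maps the $(k-1)$-dimensional affine space of such $v$ into $E_{k-1}$. This map is injective because $L$ is skew-symmetric, so it is onto $E_{k-1}$.

It follows that $(I+r_kT)^{-1}E_{k-1}\subset E_k$. By induction $y_k\in E_k$ for all $k$, whereas $c_\infty=1$. □
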